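# Dimension-Free Minimax Limits of Primal–Dual Prompt Search with a Contractive Rewriter

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-aware prompt optimization alternates rewrites of pooled prompts with updates of Lagrange multipliers. Its analysis (Dong et al., 2026) works in a concave surrogate space, where a rewrite closes a fraction $\rho$ of the best-response gap, up to an error floor $\delta$. We determine how far that analysis can be improved when the number of constraints is unrestricted, evaluations are exact, and the seed starts within the floor. Let $G$ bound the constraint vector and let $r$ be the radius of the multiplier box. After $T$ rounds, the minimax primal–dual gap of a convex combination of pooled prompts is exactly

$$\delta+\frac{Gr}{\sqrt n},\qquad n=1+\frac{\rho T}{2-\rho}.$$

The value is the same for every number of parallel rewrites per round, and reweighted dual ascent on a single prompt attains it. If the dual curvature is also bounded by $H$, the minimax gap has order $\delta+\min\{Gr/\sqrt n,\ Hr^2/n^2+r\sqrt{H\delta/n}\}$, with no logarithmic factors. Finally, for $\rho<1$, the term $Hr^2/n^2$ is unavoidable even for quadratic rewards and affine constraints. That instance has an arbitrarily accurate seed and a deterministic rewriter that meets the original gradient-alignment assumptions with zero error.

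## 1 Introduction

A prompt optimizer cannot compute the best prompt for a given weighting of its constraints. It can only ask a rewriter to improve a prompt that it already has. When the weights change, part of the earlier improvement is lost. The cost of meeting all constraints therefore depends on the strength of the rewriter and on how quickly the weights must move.

CAPO (Dong et al., 2026) combines a prompt pool with projected dual ascent. Its analysis derives a contraction property of the rewriter from a gradient-alignment assumption, and inserts this property into an inexact subgradient bound. With a tuned constant step, no selection or pruning error, and $T\ge1/\rho$, the resulting gap is $O(\delta+Gr/\sqrt{\rho T})$. There are two natural ways to try to do better. One is a better multiplier rule. The other is a wider search, with more parents and more children per round.

We settle both questions in the dimension-free worst case. Width does not help. A better multiplier rule helps only through the curvature of the dual function, and we determine by how much. Our contributions are:

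- **An exact minimax value.** Under the contraction property, with no bound on curvature, the optimal gap is $\delta+Gr/\sqrt n$. One exact best response is thus worth exactly $(2-\rho)/\rho$ rounds of rewriting, at every width (Theorem 5.1).
- **The optimal rate under bounded curvature.** We give upper and lower bounds that match up to absolute constants in all of $G,H,r,\rho,\delta$ and $T$. When $\delta=0$, a new single-prompt method improves the rate $(\rho T)^{-1/2}$ to $(\rho T)^{-2}$ (Theorem 5.2).
- **A lower bound under gradient alignment.** For $\rho<1$, the rate $(\rho T)^{-2}$ cannot be improved even when the alignment assumptions of Dong et al. hold with zero error, on a perfectly conditioned quadratic (Theorem 5.3).

The lower bounds apply to randomized procedures and use many constraints. All statements concern the surrogate model of §3.

## 2 Related Work

**Inexact dual methods.** The closest work is Theorem 6.1 of Dong et al. (2026), which builds on Nedić and Ozdaglar (2009) and has no accompanying lower bound. Accelerated methods usually solve each inner problem to a shrinking tolerance, which costs a logarithmic factor with a linearly convergent inner solver (Necoara et al., 2015; Lin et al., 2018; Li and Li, 2025). RECAPP removes this factor for proximal subproblems through a relaxed error criterion and randomized debiasing (Carmon et al., 2022). Our method instead makes a fixed number of warm-started calls on the unregularized Lagrangian. It uses optimistic online learning with averaged queries (Rakhlin and Sridharan, 2013; Cutkosky, 2019) and the extrapolation of Chambolle and Pock (2011). The capped weights and the form of the term $r\sqrt{H\delta/n}$ come from Devolder et al. (2013, 2014), whose oracle is accurate at every call.

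**Lower bounds with exact oracles.** For $\rho=1$ and $\delta=0$, our rates reduce to the classical ones (Nemirovsky and Yudin, 1983; Nesterov, 2004). These include the sharp nonsmooth factor $1/\sqrt{T+1}$ (Drori and Teboulle, 2016). Klein and Young (2015) prove lower bounds for Lagrangian methods with an exact optimization oracle. Ouyang and Xu (2021) and Podlipnova et al. (2026) treat saddle-point problems with gradient oracles. We borrow offsets and smoothing from Guzmán and Nemirovski (2015). We also borrow random hidden directions from Nemirovski (1994), Woodworth and Srebro (2016), and Carmon et al. (2020).

**Relative-error oracles.** Vasin and Gasnikov (2026) prove lower bounds for linear-span methods whose gradients have relative error. In our model the error is relative to the gap of a parent that the procedure selects. The new step in our lower bounds is to keep such an oracle valid for every parent and every multiplier, while it reveals only one hidden direction per round.

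## 3 Search with a Contractive Rewriter

### 3.1 Problem Formulation

Prompts are points of a compact convex set $\Theta$ in a Euclidean space. They have a reward $R(\theta)$ and constraint residuals $g(\theta)\in\mathbb R^m$. Multipliers lie in $\Lambda=[0,\lambda_{\max}]^m$, which has center $\lambda_c$ and radius $r=\lambda_{\max}\sqrt m/2$. Define

$$J(\theta,\lambda)=R(\theta)-\lambda^\top g(\theta),\qquad f(\lambda)=\max_{\theta\in\Theta}J(\theta,\lambda),\qquad \Delta(\theta,\lambda)=f(\lambda)-J(\theta,\lambda).$$

As in Dong et al., the error measure is the primal–dual gap

$$\mathcal G(\theta,\lambda)=f(\lambda)-\min_{\lambda'\in\Lambda}J(\theta,\lambda').$$

We keep their assumptions A1 and A2.

**A1 (Concavity).** For some $0<\mu\le L$, every $J(\cdot,\lambda)$ with $\lambda\in\Lambda$ is $\mu$-strongly concave and $L$-smooth.

**A2 (Bounded residuals).** $\|g(\theta)\|\le G$ on $\Theta$.

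An instance has *curvature at most $H$* if $\|g(\theta)-g(\theta')\|^2\le H\mu\|\theta-\theta'\|^2$ on $\Theta$. This is the usual bound on the smoothness of $f$. A1 makes $g$ Lipschitz, so every instance has finite curvature.

A rewriter maps a parent $\theta$ and a multiplier $\lambda$ to a possibly random child $\mathcal W(\theta,\lambda)\in\Theta$. Expectations below are conditional on the past.

**C (Contraction).** For some $\rho\in(0,1]$ and $\delta\ge0$, and for all $\theta,\lambda$,
$$\mathbb E\,\Delta(\mathcal W(\theta,\lambda),\lambda)\le(1-\rho)\Delta(\theta,\lambda)+\rho\delta .$$

**S (Seed).** The initial prompt satisfies $\Delta(\theta_0,\lambda_c)\le\delta$.

Dong et al. derive C in their Proposition A.2 from two conditions on the step $d=\mathcal W(\theta,\lambda)-\theta$ and the gradient $\nabla=\nabla_\theta J(\theta,\lambda)$:

$$\textbf{B1: }\ \mathbb E\langle\nabla,d\rangle\ge\kappa\|\nabla\|^2-\epsilon_B,\qquad\qquad\textbf{B2: }\ \mathbb E\|d\|^2\le\nu\|\nabla\|^2+\sigma_d^2 .$$

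These give $\rho=2\mu(\kappa-L\nu/2)$ and $\rho\delta=\epsilon_B+L\sigma_d^2/2$. Their convergence proof uses B1–B2 only through C. Assumption S is our normalization: the seed is as good as repeated rewriting at $\lambda_c$ can guarantee. Appendices A.2 and A.3 also bound the effect of a worse seed.

### 3.2 Search Procedures

A *procedure of width $k$* starts from the pool $\{\theta_0\}$ and runs for $T\ge1$ rounds. In each round it submits at most $k$ pairs $(\theta,\lambda)$, with $\theta$ in the current pool and $\lambda\in\Lambda$. All children join the pool. The procedure sees every pooled point, together with its exact values of $R$ and $g$. It may randomize, and it may use a different multiplier for every child. At the end it returns a convex combination $\bar\theta$ of pooled points and any $\bar\lambda\in\Lambda$.

This model includes CAPO's parent sampling, pruning and dual updates. It also includes the averaged output in their theorem.

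Let $V_k(H)$ be the infimum over width-$k$ procedures of the worst-case value of $\mathbb E\,\mathcal G(\bar\theta,\bar\lambda)$. The worst case is over all dimensions and all instances that have radius $r$, have curvature at most $H$, and satisfy A1, A2, C and S. The parameters $G,H,r,\rho,\delta,T$ are known to the procedure. We write $V_k(\infty)$ when the curvature is unrestricted, and set

$$\tau=\frac{2-\rho}{\rho},\qquad n=1+\frac T\tau .$$

### 3.3 Limits of an Idle Rewriter

One rewriter satisfying C returns the best response with probability $\rho$ and otherwise returns the parent. At width one it reduces the problem to about $\rho T$ exact queries. A pool defeats it, however: among $k\gg1/\rho$ independent children, one is very likely exact. A lower bound for pools needs a rewriter that cannot be improved by resampling. Ours are deterministic.

## 4 Two Single-Prompt Methods

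Both methods have width one. Write $g_t=g(\theta_t)$, and let $\Pi$ be the projection onto $\Lambda$.

### 4.1 Endpoint-Weighted Dual Ascent

The first method is CAPO's dual update, with extra weight on the first and last prompts.

> **Algorithm 1.** Set $\gamma_0=\gamma_T=1/\rho$ and $\gamma_t=1$ for $0<t<T$. Set $S=T+\tau$, $\beta=r/(G\sqrt{\tau S})$ and $\lambda_0=\lambda_c$.
>
> 1. For $t=1,\dots,T$, set $\lambda_t=\Pi(\lambda_{t-1}+\beta\gamma_{t-1}g_{t-1})$ and $\theta_t=\mathcal W(\theta_{t-1},\lambda_t)$.
> 2. Return $\bar\theta=S^{-1}\sum_{t=0}^T\gamma_t\theta_t$ and $\bar\lambda=S^{-1}\big(\tau\lambda_0+\sum_{t=1}^T\lambda_t\big)$.

### 4.2 Extrapolated Dual Ascent

The second method groups rewrites into $N=\lfloor T/K\rfloor$ blocks of length $K=\lceil2/\rho\rceil$. A block only removes a constant fraction of the gap, so its output lags behind the multiplier. The extrapolated residual $2g_t-g_{t-1}$ compensates for this lag.

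> **Algorithm 2.** Given an integer $1\le\alpha\le N$, set $a_t=\min\{t,\alpha\}$ and $b_t=a_t^2/3$ for $1\le t\le N$. Set $a_0=1$, $a_{N+1}=b_0=b_{N+1}=0$, $S=\sum_{t=0}^Na_t$, $\beta=1/(12H)$ and $g_{-1}=g_0$.
>
> 1. For $t=0,\dots,N$, set
> $$z_t=\Pi\Big(\lambda_c+\beta\sum_{s<t}a_s(2g_s-g_{s-1})+\beta a_tg_{t-1}\Big),\qquad \lambda_t=\frac{b_t\lambda_{t-1}+a_tz_t}{a_t+b_t},$$
> where $s$ starts at $0$ and $\lambda_0=z_0$. If $t\ge1$, obtain $\theta_t$ from $\theta_{t-1}$ by $K$ successive rewrites at $\lambda_t$.
> 2. Return $\bar\theta=S^{-1}\sum_{t=1}^N(2a_t-a_{t+1})\theta_t$ and $\bar\lambda=S^{-1}\sum_{t=0}^N(a_t+b_t-b_{t+1})\lambda_t$.
>
> If $N=0$, return $\theta_0$ and a minimizer of $J(\theta_0,\cdot)$.

## 5 Minimax Analysis

Throughout, $G,H,r>0$, $\rho\in(0,1]$, $\delta\ge0$, and $T,k\ge1$.

**Theorem 5.1 (Exact value).** *Under A1, A2, C and S, for every width $k$,*
$$V_k(\infty)=\delta+\frac{Gr}{\sqrt{1+\rho T/(2-\rho)}},$$
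*and Algorithm 1 attains this value. For finite $H$,*
$$\delta+\frac{Gr}{\sqrt n}-\frac{9G^2n}{H}\ \le\ V_k(H)\ \le\ \delta+\frac{Gr}{\sqrt n}.$$

In the hard instance, a child can keep a fraction $1-\rho$ of its parent's residual and add a fresh orthogonal component of relative size $\sqrt{1-(1-\rho)^2}$. The score improves as required, but the residual does not shrink. All children in a round share the same fresh direction, so width gains nothing.

**Theorem 5.2 (Bounded curvature).** *Under A1, A2, C and S, let*
$$\Phi=\delta+\min\Big\{\frac{Gr}{\sqrt n},\ \frac{Hr^2}{n^2}+r\sqrt{\frac{H\delta}{n}}\Big\}.$$
*Then $\Phi/38\le V_k(H)\le640\,\Phi$ for every width $k$. One of Algorithms 1 and 2 attains the upper bound.*

The lower bounds above use rewriters that satisfy C. The next theorem shows that the stronger conditions B1–B2 do not permit a rate better than $Hr^2/n^2$.

**Theorem 5.3 (Aligned rewrites).** *Let $0<\rho<1$ and $0<\varepsilon<1$. For every width-$k$ procedure there is an instance of radius $r$ and curvature at most $H$ with the following properties:*

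- *$R$ is quadratic, $g$ is affine, A1 holds with $\mu=L=1$, and A2 holds with some finite bound;*
- *the rewriter is deterministic and satisfies B1–B2 everywhere, with $\kappa=\nu=\rho$ and $\epsilon_B=\sigma_d=0$;*
- *$\Delta(\theta_0,\lambda_c)\le\varepsilon$.*

*On this instance,*
$$\mathbb E\,\mathcal G(\bar\theta,\bar\lambda)\ \ge\ \frac{(1-\varepsilon)Hr^2}{8\big(1+\rho T/(1+\sqrt{1-\rho})^2\big)^2}\ \ge\ \frac{(1-\varepsilon)Hr^2}{8n^2}.$$
*Conversely, suppose that A1 and C hold with $\delta=0$, the curvature is at most $H$, and the seed gap is at most $\varepsilon$. Then Algorithm 2 with $\alpha=N$ has expected gap at most $(640Hr^2+512\varepsilon)/n^2$.*

Here $2\mu(\kappa-L\nu/2)=\rho$, so $\rho$ is exactly the constant of Dong et al. The instance replaces the differences $x_i-x_{i-1}$ in Nesterov's quadratic chain by differences from an exponential moving average. The hidden part of the gradient then has a geometric tail. Its first coordinate carries just enough energy for a valid rewrite.

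Appendix A contains the proofs.

## 6 Limitations

The results concern the surrogate model, and a convex combination of surrogate points need not be a text prompt. The upper bounds use exact residuals and known parameters. The lower bounds let the number of constraints grow with $T$ and $\log k$; in Theorem 5.3 it is exponential in $T$. They do not determine the rate for a fixed number of constraints.

We do not show that the terms $Gr/\sqrt n$ and $r\sqrt{H\delta/n}$ remain necessary under B1–B2 in place of C. The constants in Theorems 5.2 and 5.3 are not claimed to be sharp.

## 7 Conclusion

If only contraction and bounded residuals are known, a reweighting of CAPO's dual update is exactly minimax optimal, and a wider pool cannot improve its dimension-free guarantee. With bounded curvature and no error floor, extrapolating and averaging the multipliers improves the rate to $(\rho T)^{-2}$. No procedure improves it further, even with aligned, error-free rewrites.

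## References

- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. *ICML*, 2022.
- A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- O. Devolder, F. Glineur, Y. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper, 2013.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- V. Y. Dong, R. Pryzant, Y. Liu, J. Jiao. CAPO: Constraint-aware prompt optimization for LLM agents. arXiv:2608.16068, 2026.
- Y. Drori, M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Math. Program.*, 2016.
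- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
- J. Li, X. Li. Dual acceleration for minimax optimization: Linear convergence under relaxed assumptions. arXiv:2505.02115, 2025.
- H. Lin, J. Mairal, Z. Harchaoui. Catalyst acceleration for first-order convex optimization: From theory to practice. *JMLR*, 2018.
- I. Necoara, A. Patrascu, A. Nedić. Complexity certifications of first order inexact Lagrangian methods for general convex programming. arXiv:1506.05328, 2015.
- A. Nedić, A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.*, 2009.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
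- A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
- I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

# Appendix

## A Proofs of the Minimax Bounds

### A.1 Setup and a Curvature Inequality

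Write $\ell_t=J(\theta_t,\cdot)$, an affine function with gradient $-g_t$. Let $\Delta_0=\Delta(\theta_0,\lambda_c)$. The function $f$ is convex.

**Lemma A.1 (Midpoint inequality).** *If A1 holds and the curvature is at most $H$, then for all $\theta,\theta'\in\Theta$ and $\lambda\in\Lambda$,*
$$f(\lambda)\ge\frac{J(\theta,\lambda)+J(\theta',\lambda)}2+\frac{\|g(\theta)-g(\theta')\|^2}{8H},\tag{1}$$
$$\Delta(\theta_0,\lambda)\le2\Delta_0+Hr^2.\tag{2}$$

*Proof.* Strong concavity at the midpoint of $\theta$ and $\theta'$ gives (1).

For (2), let $\theta'$ be the best response to $\lambda$, and let $h=\|g(\theta')-g(\theta_0)\|$. Inequality (1) at $\lambda_c$ gives
$$J(\theta',\lambda_c)-J(\theta_0,\lambda_c)\le2\Delta_0-\frac{h^2}{4H}.$$
Moving from $\lambda_c$ to $\lambda$ adds at most $rh$, and $rh-h^2/(4H)\le Hr^2$. ∎

### A.2 Bound for Endpoint-Weighted Dual Ascent

**Proposition A.2.** *Under A1, A2 and C, Algorithm 1 satisfies*
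$$\mathbb E\,\mathcal G\le\delta+\frac{Gr}{\sqrt n}+\frac{\Delta_0-\delta}{n}.$$

*Proof.* Let $a=1/\rho-1$, so that $\tau=1+2a$ and $\sum_t\gamma_t=S$. For $t\ge1$ put
$$e_t=(1+a)\Delta(\theta_t,\lambda_t)-a\Delta(\theta_{t-1},\lambda_t).$$
Assumption C gives $\mathbb Ee_t\le\delta$. By definition,
$$f(\lambda_t)=(1+a)\ell_t(\lambda_t)-a\ell_{t-1}(\lambda_t)+e_t,\qquad f(\lambda_0)=\ell_0(\lambda_0)+\Delta_0.$$
Sum these identities, with weight $\tau$ on the last one. Convexity of $f$ and regrouping give
$$Sf(\bar\lambda)\le\sum_{t=0}^T\gamma_t\ell_t(\lambda_t)+a\sum_{t=0}^{T-1}\big(\ell_t(\lambda_t)-\ell_t(\lambda_{t+1})\big)+\tau\Delta_0+\sum_{t=1}^Te_t.\tag{3}$$

Since $\|\lambda_{t+1}-\lambda_t\|\le\beta\gamma_tG$, the second term in (3) is at most $a\beta G^2(S-1/\rho)$.

For the first term, also define $\lambda_{T+1}=\Pi(\lambda_T+\beta\gamma_Tg_T)$. For every $\lambda\in\Lambda$, nonexpansiveness of $\Pi$ gives
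$$2\beta\gamma_t\big(\ell_t(\lambda_t)-\ell_t(\lambda)\big)\le\|\lambda_t-\lambda\|^2-\|\lambda_{t+1}-\lambda\|^2+\beta^2\gamma_t^2G^2.$$
We have $\sum_t\gamma_t^2=S+2a/\rho$, and concavity gives $\sum_t\gamma_t\ell_t(\lambda)\le SJ(\bar\theta,\lambda)$. Hence the first term is at most
$$S\min_{\lambda\in\Lambda}J(\bar\theta,\lambda)+\frac{r^2}{2\beta}+\frac{\beta G^2}2\Big(S+\frac{2a}\rho\Big).$$

The two contributions involving $a/\rho$ cancel, leaving
$$S\,\mathbb E\,\mathcal G\le\frac{r^2}{2\beta}+\frac{\beta G^2\tau S}2+\tau\Delta_0+T\delta=Gr\sqrt{\tau S}+\tau\Delta_0+T\delta.$$
Divide by $S=\tau n$. ∎

### A.3 Bound for Extrapolated Dual Ascent

**Proposition A.3.** *Assume A1, C, and curvature at most $H$. If $N\ge1$, Algorithm 2 satisfies*
$$\mathbb E\,\mathcal G\le\frac{20Hr^2+16\Delta_0}{\alpha(N+1)}+7\alpha\delta .$$
*If $N=0$, then $\mathcal G\le Hr^2+2\Delta_0$.*

*Proof.* The case $N=0$ is (2). Let $N\ge1$. Set $\theta_{-1}=\theta_0$, and define
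$$v_t=2\ell_t-\ell_{t-1},\qquad e_t=5\Delta(\theta_t,\lambda_t)-\Delta(\theta_{t-1},\lambda_t).$$
Since $(1-\rho)^K\le e^{-2}<1/5$, iterating C gives $\mathbb Ee_t\le5\delta$ for $t\ge1$. By (2), $e_0\le8\Delta_0+4Hr^2$.

*Step 1: extrapolated scores.* At $\lambda_t$ we have $5\ell_t-\ell_{t-1}=4f-e_t$. Subtracting $3\ell_t\le3f$ gives
$$v_t(\lambda_t)\ge f(\lambda_t)-e_t.\tag{4}$$
For $t<N$, subtract $2(\ell_t+\ell_{t+1})$ instead and apply (1). This gives
$$v_t(\lambda_t)-v_{t+1}(\lambda_t)\ge\frac{\|g_{t+1}-g_t\|^2}{2H}-e_t.\tag{5}$$
Both inequalities hold on every sample path.

*Step 2: regret.* Let $F_t(z)=\|z-\lambda_c\|^2/(2\beta)+\sum_{s\le t}a_sv_s(z)$. The point $z_t$ minimizes the $\beta^{-1}$-strongly convex function $F_{t-1}+a_t\ell_{t-1}$ on $\Lambda$. This function differs from $F_t$ by an affine function whose gradient has norm $2a_t\|g_t-g_{t-1}\|$. Therefore
$$\min_\Lambda F_t\ge F_t(z_t)-2\beta a_t^2\|g_t-g_{t-1}\|^2.$$
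Also $F_t(z_t)\ge\min_\Lambda F_{t-1}+a_tv_t(z_t)$, $\min_\Lambda F_{-1}=0$, and $2\beta a_t^2=b_t/(2H)$ for $t\ge1$. Summing gives
$$\sum_{t=0}^Na_tv_t(z_t)\le\min_{\lambda\in\Lambda}\sum_{t=0}^Na_tv_t(\lambda)+6Hr^2+\sum_{t=1}^N\frac{b_t}{2H}\|g_t-g_{t-1}\|^2.\tag{6}$$

*Step 3: averaging.* Put $c_t=a_t+b_t-b_{t+1}$. These weights sum to $S$. They are nonnegative, because $c_0=2/3$ and $b_{t+1}-b_t\le(2a_t+1)/3\le a_t$ for $t\ge1$. Since $v_t$ is affine, the definition of $\lambda_t$ gives
$$\sum_{t=0}^Na_tv_t(z_t)=\sum_{t=0}^Nc_tv_t(\lambda_t)+\sum_{t=0}^{N-1}b_{t+1}\big(v_t(\lambda_t)-v_{t+1}(\lambda_t)\big).$$
Bound the right side from below by (4) and (5). The squared differences cancel those in (6).

Moreover, $\sum_ta_tv_t=\sum_{t=1}^N(2a_t-a_{t+1})\ell_t$, and these coefficients are nonnegative and sum to $S$. So $\sum_ta_tv_t(\lambda)\le SJ(\bar\theta,\lambda)$. We obtain
$$S\,\mathcal G(\bar\theta,\bar\lambda)\le6Hr^2+\sum_{t=0}^N(a_t+b_t)e_t.$$
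Take expectations. For $t\ge1$ we have $a_t+b_t\le4\alpha a_t/3$ and $a_t\ge\alpha t/N$. The latter gives $S\ge\alpha(N+1)/2$, and the claim follows. ∎

### A.4 Hiding One Direction per Round

We build hard instances in reduced coordinates. A *reduced instance* has the score
$$\tilde J(\theta,x)=\tilde R(\theta)+\langle w(\theta),x\rangle,\qquad x=(x_0,\dots,x_T),\quad\|x\|\le r,$$
with $w$ affine, and a deterministic rewriter $\tilde{\mathcal W}(\theta,x)$. It is *layered* if there are a number $\xi>0$ and convex sets $\Theta_0\subseteq\dots\subseteq\Theta_T\subseteq\Theta$, with $\theta_0\in\Theta_0$, such that:

- **Z1.** If $\theta\in\Theta_t$, then $w_j(\theta)=0$ for all $j>t$.
- **Z2.** Suppose that $t<T$, $\theta\in\Theta_t$, and $|x_j|\le\xi$ for all $j>t$. Then $\tilde{\mathcal W}(\theta,x)\in\Theta_{t+1}$. This child is unchanged if all $x_j$ with $j>t+1$ are set to zero.

**Lemma A.4 (Embedding).** *Consider a layered instance. Suppose there are $\theta^*\in\Theta$, a vector $x^\circ$ with $\|x^\circ\|<r$, and $\Gamma\ge0$ such that*
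$$w(\theta^*)=0,\qquad \tilde J(\theta,x^\circ)\le\tilde R(\theta^*)-\Gamma\quad\text{for all }\theta\in\Theta_T.$$
*Fix $\varepsilon>0$, a width-$k$ procedure, and a sufficiently large $m$. Then there is a linear isometry $U:\mathbb R^{T+1}\to\mathbb R^m$ such that, on the instance*
$$g=-Uw,\qquad R=\tilde R-\langle Uw,\lambda_c\rangle,\qquad \mathcal W(\theta,\lambda)=\tilde{\mathcal W}\big(\theta,U^\top(\lambda-\lambda_c)\big),$$
*the procedure has $\mathbb E\,\mathcal G\ge(1-\varepsilon)\Gamma$.*

This instance has $J(\theta,\lambda)=\tilde J(\theta,U^\top(\lambda-\lambda_c))$. It therefore inherits A1, A2, C, B1–B2, the curvature bound, and the seed gap at $x=0$.

*Proof.* Partition the $m$ coordinates into blocks $I_0,\dots,I_T$ with $|I_j|\ge\max\{1,m(x_j^\circ)^2/r^2\}$. This is possible once $m(1-\|x^\circ\|^2/r^2)\ge T+1$. Let the column $u_j$ of $U$ have independent uniform entries $\pm|I_j|^{-1/2}$ on $I_j$, and zeros elsewhere. Each coordinate of $Ux^\circ$ has magnitude at most $r/\sqrt m=\lambda_{\max}/2$. Hence $\lambda^\circ=\lambda_c+Ux^\circ$ lies in $\Lambda$.

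Fix the procedure's random seed and define a simulated run. In round $t+1$, before passing $x=U^\top(\lambda-\lambda_c)$ to $\tilde{\mathcal W}$, clip $x_{t+1}$ to $[-\xi,\xi]$ and set all later coordinates to zero. By Z1, Z2 and induction, the simulated pool after $t$ rounds lies in $\Theta_t$. Everything observed by then is a function of $u_0,\dots,u_t$.

A multiplier submitted in simulated round $t+1$ is thus independent of $u_j$ for $j>t$. The coordinates of $\lambda-\lambda_c$ are bounded by $r/\sqrt m$, so Hoeffding's inequality gives
$$\Pr(|x_j|>\xi)\le2\exp\big(-\xi^2m/(2r^2)\big).$$
There are at most $kT^2$ such events. If none occurs, Z2 shows that the real and simulated runs coincide. For $m\ge2r^2\xi^{-2}\log(2kT^2/\varepsilon)$, this happens with probability at least $1-\varepsilon$.

On that event $\bar\theta\in\Theta_T$, so
$$\mathcal G(\bar\theta,\bar\lambda)\ge J(\theta^*,\bar\lambda)-J(\bar\theta,\lambda^\circ)\ge\Gamma.$$
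Off the event, $\mathcal G\ge0$. Averaging over the random seed and the signs yields a fixed $U$ with the claimed property. ∎

### A.5 A Simplex Instance

Fix $0<\sigma\le G$ and a switch $\chi\in\{0,1\}$. Prompts are probability vectors $p$ on $\{0,\dots,T,*\}$. Let $\mathbf e_j$ denote the vertices of this simplex. Define $\Theta_0=\{\mathbf e_0\}$ and
$$\Theta_j=\{(1-s)p+s\mathbf e_j:\ p\in\Theta_{j-1},\ 0\le s\le\rho\}\qquad(1\le j\le T).$$
Let $\Theta=\Theta_{T+1}=\operatorname{conv}(\Theta_T\cup\{\mathbf e_*\})$. Each $\Theta_j$ is a pyramid cut by a halfspace, so it is convex. Every $p\in\Theta$ has two properties:

- $p_j\le\rho$ for $1\le j\le T$;
- the restriction of $p$ to coordinates $0,\dots,t$ is a nonnegative multiple of a point of $\Theta_t$.

Put $i_j=j$ for $1\le j\le T$, and $i_*=T+1+1/\rho$. Define
$$c_j=\frac{\chi\sigma^2}H(1+4\rho i_j)\qquad(j\ne0),$$
$$w(p)=\sigma\big(p_0,\sqrt\tau p_1,\dots,\sqrt\tau p_T\big),\qquad\tilde R(p)=-\sum_{j\ne0}c_jp_j-\frac{\|w(p)\|^2}{2H}.$$

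The map $w$ is injective on the simplex, and we use $w(p)$ as the Euclidean coordinates of $p$. Then A1 holds with $\mu=L=1/H$, and the curvature is at most $H$. For $0\le s\le\rho$ we have $(1-s)^2+\tau s^2\le1$, since this convex function equals $1$ at both endpoints. Induction on $j$ gives $\|w\|\le\sigma$ on $\Theta$, so A2 holds.

The seed is $\mathbf e_0$. Set $\xi=\rho^2\sigma/(2H\sqrt\tau)$. The *level* of $(p,x)$ is the least $t\le T$ such that $p\in\Theta_t$ and $|x_j|\le\xi$ for all $j>t$. If $p\notin\Theta_T$, the level is $T$. At level $t$, the rewriter returns the maximizer of $\tilde J(\cdot,x)$ over $\Theta_{t+1}$. This maximizer depends only on $x_0,\dots,x_{t+1}$ when $t<T$, so Z1 and Z2 hold.

**Lemma A.5 (Validity).** *If $\chi=1$, this instance satisfies C and S with floor $0$. If $\chi=0$, it satisfies C and S with floor $2\sigma^2/H$.*

*Proof.* We first check the seed. If $\chi=1$ and $p_0=1-h$, then
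$$\tilde R(p)\le-\frac{\sigma^2}{H}\Big(h+\frac{(1-h)^2}2\Big)\le-\frac{\sigma^2}{2H}=\tilde R(\mathbf e_0).$$
If $\chi=0$, then $\tilde R\le0$, so the seed gap is at most $\sigma^2/(2H)$.

At level $T$ the child is an exact best response. Suppose that the level is $t<T$, and let $p^*$ be the best response over $\Theta$. Treat $*$ as the last coordinate, and set
$$h=\sum_{j>t}p_j^*,\qquad h_1=p^*_{t+1},\qquad h'=h-h_1.$$
Let $\hat p$ be obtained from $p^*$ by moving all mass beyond $t$ to coordinate $t+1$. Consider
$$p'=(1-\rho)p+\rho\hat p.$$
Its coordinate $t+1$ equals $\rho h\le\rho$. Its restriction to $0,\dots,t$ is a multiple of a point of $\Theta_t$. Thus $p'\in\Theta_{t+1}$, and the child scores at least as well as $p'$.

The score is a sum of concave functions of individual coordinates of $p$. Apply Jensen's inequality to coordinates $0,\dots,t$. On the remaining coordinates, use $|x_j|\le\xi$ and drop the quadratic terms of $p^*$ beyond $t+1$. With $X=\sum_{j>t+1}(i_j-t-1)p_j^*$, this gives
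$$\frac{\tilde J(p',x)-(1-\rho)\tilde J(p,x)-\rho\tilde J(p^*,x)}\rho\ \ge\ \frac{4\chi\rho\sigma^2}HX-2\sigma\sqrt\tau\,\xi h'-\frac{\tau\sigma^2}{2H}(\rho h^2-h_1^2).$$
Now $\rho h^2-h_1^2\le\rho(h^2-h_1^2)\le2\rho hh'$ and $\rho\tau=2-\rho$. The right side is therefore at least
$$\frac{\sigma^2}H\Big(4\chi\rho X-\rho^2h'-(2-\rho)hh'\Big).\tag{7}$$
If $\chi=0$, then (7) is at least $-2\sigma^2/H$, which proves C with that floor.

Let $\chi=1$. For $j>t+1$, write $k_j=i_j-t-1\ge1$. Let $s_j^-$ be the mass of $p^*$ strictly between $t+1$ and $j$, and let $s_j=s_j^-+p_j^*$. Then
$$s_j^-\le\rho(k_j-1),\qquad s_j\le\rho k_j.$$
For $j\le T$ this follows from the cap $\rho$ on each coordinate. For $j=*$ it follows from $k_*\ge1+1/\rho$. Hence
$$h'^2=\sum_{j>t+1}p_j^*(s_j+s_j^-)\le2\rho X-\rho h'.$$
Since $h\le h'+\rho$, we get $hh'\le2\rho X$. Also $h'\le X$. The bracket in (7) is thus at least
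$$\big(4\rho-\rho^2-2\rho(2-\rho)\big)X=\rho^2X\ge0.$$
This proves C with floor $0$. ∎

**Proposition A.6.** *For every $k$ and every $0<\sigma\le G$,*
$$V_k(H)\ge\delta+\frac{\sigma r}{\sqrt n}-\frac{9\sigma^2n}H.\tag{8}$$
*If also $\sigma^2\le H\delta/2$, then*
$$V_k(H)\ge\frac{\sigma r}{\sqrt n}.\tag{9}$$

*Proof.* For $0<r'<r$, take
$$x^\circ=-\frac{r'}{\sqrt n}\big(1,\tau^{-1/2},\dots,\tau^{-1/2}\big),$$
which has norm $r'$. Every $p\in\Theta_T$ has $\langle w(p),x^\circ\rangle=-\sigma r'/\sqrt n$ and $\tilde R(p)\le0$. The prompt $\mathbf e_*$ has $w=0$ and reward $-c_*$. Since $\rho T\le2(n-1)$,
$$c_*=\frac{\chi\sigma^2}{H}\big(5+4\rho(T+1)\big)\le\frac{9\chi\sigma^2n}H.$$
For $\chi=0$, Lemmas A.4 and A.5 give (9) as $r'\uparrow r$ and $\varepsilon\downarrow0$.

For (8), take $\chi=1$ and append a coordinate $y\in[0,\sqrt{2H\delta}]$. It adds $-y^2/(2H)$ to the reward and does not affect $w$. The seed has $y=\sqrt{2H\delta}$, and the rewriter never changes $y$. Then C and S hold with floor $\delta$.

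Fix $y=\sqrt{2H\delta}$ in each layer $\Theta_0,\dots,\Theta_T$, and take $\theta^*=(\mathbf e_*,0)$. Lemma A.4 applies with $\Gamma=\delta+\sigma r'/\sqrt n-c_*$ whenever this is nonnegative. Taking the same limits proves (8), which is trivial if its right side is not positive. ∎

**Remark A.7.** If $\sigma r'/\sqrt n\ge c_*$, then $\theta^*$ and $\lambda^\circ$ form a saddle point, and $g(\theta^*)=0$. The hard problem is then feasible, and the multiplier cap contains a dual optimum. The proof bounds the primal error $R(\theta^*)-R(\bar\theta)+\lambda_{\max}\sum_i(g_i(\bar\theta))_+$ alone. For $\sigma=Hr/(18n^{3/2})$ and constant-factor accuracy, $m=O(n^3\rho^{-5}\log(2kT))$ constraints suffice.

### A.6 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Proposition A.2 and S give the upper bounds. Inequality (8) with $\sigma=G$ gives the lower bound for finite $H$. Since $V_k(\infty)\ge V_k(H)$ for all $H$, letting $H\to\infty$ gives the exact value. ∎

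*Proof of Theorem 5.2.* Write
$$Q_1=\frac{Gr}{\sqrt n},\qquad Q_2=\frac{Hr^2}{n^2},\qquad Q_3=r\sqrt{\frac{H\delta}n},\qquad V=V_k(H).$$
Inequality (8) with $\sigma=\min\{G,Hr/(18n^{3/2})\}$ gives $V\ge\delta+\min\{Q_1,Q_2\}/36$. If $\delta>0$, inequality (9) with $\sigma=\min\{G,\sqrt{H\delta/2}\}$ gives $V\ge\min\{Q_1,Q_3\}/\sqrt2$. This last bound is trivial if $\delta=0$. Therefore
$$\Phi\le\delta+\min\{Q_1,Q_2\}+\min\{Q_1,Q_3\}\le(36+\sqrt2)V\le38V.$$

For the upper bound, Algorithm 1 achieves $\delta+Q_1$. For Algorithm 2, $K\le3/\rho$ gives $n\le1+\rho T\le4(N+1)$. If $N=0$, its gap is at most $16Q_2+2\delta$. If $N\ge1$, then $N(N+1)\ge n^2/32$. Choose
$$\alpha=\min\Big\{N,\ \Big\lceil\sqrt{Hr^2/(\delta(N+1))}\,\Big\rceil\Big\},$$
with $\alpha=N$ when $\delta=0$. Proposition A.3 gives
$$\mathbb E\,\mathcal G\le\frac{20Hr^2}{N(N+1)}+27r\sqrt{\frac{H\delta}{N+1}}+15\delta\le640Q_2+54Q_3+15\delta.$$
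The smaller of the two guarantees is at most $640\,\Phi$. ∎

### A.7 A Quadratic Instance and the Proof of Theorem 5.3

The upper bound in Theorem 5.3 follows from Proposition A.3 with $\delta=0$ and $\alpha=N$, using the estimates of $N$ above. We now prove the lower bound.

Fix $0<q<\sqrt{1-\rho}$ and put $\omega=(1+q)/(1-q)$. Multiplying $g$ by a constant and dividing $\Lambda$ by the same constant preserves $J$ and $Hr^2$. We may therefore assume $H=4/(1+q)^2$.

*The score.* For $x\in\mathbb R^{T+1}$, define the moving average
$$s_0=x_0/\sqrt\omega,\qquad s_i=qs_{i-1}+(1-q)x_i.$$
Define the linear map $M:\mathbb R^{T+1}\to\mathbb R^{T+2}$ by
$$(Mx)_0=0,\qquad(Mx)_i=x_i-s_{i-1}\quad(1\le i\le T),\qquad(Mx)_{T+1}=-\frac{s_T}{\sqrt{1-q^2}}.$$
For a constant $b>0$ chosen below, prompts $y=(y_0,\dots,y_{T+1})$ have the score
$$\tilde J(y,x)=-\tfrac12\|y\|^2+\langle y,Mx\rangle+bs_0 .$$
Thus $\mu=L=1$, the residual $w$ is affine, and the gradient in $y$ is $\nabla=Mx-y$.

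*Curvature.* Write $o_i=(Mx)_i$. For $1\le i\le T$ we have $s_i=s_{i-1}+(1-q)o_i$, so
$$s_i^2-s_{i-1}^2=2(1-q)o_ix_i-(1-q^2)o_i^2.$$
Summing over $i$ and applying Young's inequality gives
$$\|Mx\|^2=\frac{x_0^2}{(1+q)^2}+\frac2{1+q}\sum_{i=1}^To_ix_i\le\frac12\|Mx\|^2+\frac{2\|x\|^2}{(1+q)^2}.$$
Hence $\|M\|^2\le H$, and the curvature is at most $H$.

*The hidden tail.* Suppose that $t<T$ and that both $x$ and $y$ vanish beyond coordinate $t$. Then
$$\nabla_i=-s_tq^{\,i-t-1}\quad(t<i\le T),\qquad\nabla_{T+1}=-\frac{s_tq^{\,T-t}}{\sqrt{1-q^2}}.$$
These coordinates have total squared norm $s_t^2/(1-q^2)$, and the first of them contributes $s_t^2$. If $P$ projects onto coordinates $0,\dots,t+1$, then
$$\|P\nabla\|^2\ge(1-q^2)\|\nabla\|^2.\tag{10}$$

*The rewriter.* Since $1-q^2>\rho$, we can choose $\kappa'$ with
$$\rho<\kappa'<\sqrt{\rho(1-q^2)}.$$
Put $\vartheta=1-\kappa'/(1-q^2)\in(0,1)$. The seed is $\zeta\mathbf e_0$ with $\zeta=\sqrt{2\varepsilon}$. Its gap at $x=0$ is $\varepsilon$.

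Let $\Theta$ be a ball about the origin. Take it large enough to contain the seed and the point $y^*$ below, and to have radius at least $2\|M\|r/(1-\sqrt{1-\rho})$. Define
$$\Theta_t=\{y\in\Theta:\ y_0\ge\vartheta^t\zeta,\ y_j=0\text{ for }j>t\},\qquad 0\le t\le T.$$
Z1 holds because $(Mx)_i$ depends only on $x_0,\dots,x_i$.

For $y\in\Theta_T$, let $t\ge0$ be least such that $y_j=0$ and $|x_j|\le\xi$ for all $j>t$. If $t<T$, let $\tilde x$ be $x$ with all coordinates beyond $t$ set to zero. Put $\tilde\nabla=M\tilde x-y$, and return $y+d$, where
$$d=\kappa'\,\frac{\|\tilde\nabla\|^2}{\|P\tilde\nabla\|^2}\,P\tilde\nabla .$$
In every other case return $y+\rho\nabla$, which satisfies B1–B2 with $\kappa=\nu=\rho$.

For the truncated step, (10) gives
$$\langle\tilde\nabla,d\rangle=\kappa'\|\tilde\nabla\|^2,\qquad\|d\|^2\le\frac{\kappa'^2}{1-q^2}\|\tilde\nabla\|^2.$$
Here $\kappa'>\rho$ and $\kappa'^2/(1-q^2)<\rho$, both strictly. Moreover,
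$$\|\tilde\nabla\|\ge y_0\ge\vartheta^T\zeta,\qquad\|\nabla-\tilde\nabla\|\le2\xi\sqrt T.$$
The relative error in $\tilde\nabla$ is thus at most $2\xi\sqrt T/(\vartheta^T\zeta)$, uniformly in $y$ and $x$. Fix $\xi>0$ small enough that
$$\langle\nabla,d\rangle\ge\rho\|\nabla\|^2,\qquad\|d\|^2\le\rho\|\nabla\|^2.$$
These are B1–B2 with zero error.

Both kinds of step therefore satisfy $\|y+d-Mx\|^2=\|\nabla-d\|^2\le(1-\rho)\|\nabla\|^2$. By the choice of radius, the child stays in $\Theta$. The truncated step creates at most one new coordinate and multiplies $y_0$ by a factor of at least $\vartheta$. It depends on $x$ only through $t$ and $\tilde x$. So Z2 holds.

*The gap.* For $0<r'<r$, set
$$a=\frac{r'}{\sqrt{T+\omega}},\qquad b=\frac{a}{(1-q)^2(T+\omega)},$$
$$x^\circ=-a(\sqrt\omega,1,\dots,1),\qquad y^*=b\big(0,1-q,\dots,1-q,\sqrt{1-q^2}\big).$$
Then $\|x^\circ\|=r'$. At $x^\circ$ every $s_i$ equals $-a$, so $(Mx^\circ)_i=0$ for $i\le T$. Hence $\tilde J(y,x^\circ)\le-ab$ on $\Theta_T$.

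For every $x$, telescoping gives
$$\langle y^*,Mx\rangle=b(s_T-s_0)-bs_T=-bs_0.$$
Thus $w(y^*)=0$, and
$$\tilde R(y^*)=-\tfrac12b^2(1-q)^2(T+\omega)=-\tfrac12ab.$$
Lemma A.4 applies with
$$\Gamma=\frac{ab}2=\frac{r'^2}{2(1-q)^2(T+\omega)^2}=\frac{Hr'^2}{8(1+T/\omega)^2}.$$

As $q\uparrow\sqrt{1-\rho}$, we have $1/\omega\to\rho/(1+\sqrt{1-\rho})^2$. Choose $q$ and $r'$ close enough to their limits, and the failure probability in Lemma A.4 small enough. This gives the first inequality of Theorem 5.3. The second follows from $(1+\sqrt{1-\rho})^2\ge2-\rho$. ∎
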